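# Tight Rates for Variance-reduced Shuffling Gradient Descent with Momentum on Convex Sums of Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shuffling, variance reduction and momentum are standard tools for finite-sum minimization. Jiang, Zeng, Xie and Sun combined them in one algorithm and proved an $\mathcal O(1/T)$ rate after $T$ epochs for every shuffling scheme. This paper determines the best last-iterate guarantee of that algorithm when the $n\ge5$ components are smooth, only their average is assumed convex, and the dimension is unrestricted. For every prescribed sequence of permutations, the optimal rate is $\Theta(T^{-3/2})$. For random reshuffling, it is $\Theta\big(T^{-2}/\ln(1+n^{1/2}T^{-1/4})\big)$, which is $\Theta(n^{-1/2}T^{-7/4})$ when $T\ge n^2$. No other shuffling rule does better, even with full knowledge of the problem. The lower bounds cover all predetermined positive step-sizes and all predetermined momentum coefficients in $[0,1]$. In this class, sampling with replacement beats every shuffling rule by a polynomial factor.**

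## I. Introduction

Many learning and estimation problems require minimizing an average of $n$ smooth functions. Practical solvers usually work in epochs, and visit the components in a shuffled order in each epoch. For convex problems, shuffling gradient descent has the rate $\mathcal O(T^{-2/3})$ after $T$ epochs [2]. One momentum step per epoch improves this to $\mathcal O(1/T)$ [3]. Both bounds depend on the gradient variance, as do the lower bounds of [4] for shuffling gradient descent with arbitrary permutations.

Variance reduction [5] removes this dependence, and its shuffled version was analyzed in [6]. Jiang et al. [1] added Nesterov's momentum between epochs. Their algorithm, VRSGM, has a variance-free $\mathcal O(1/T)$ guarantee that is the same for deterministic and random shuffling. This leaves open how much the rate can be improved, and whether variance reduction makes the order irrelevant.

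Although [1] assumes convex components, the estimates written out there use only convexity of the average. This larger class is also treated in [3], and it arises in principal component analysis [7]. With convex components, a short standard argument gives the rate $\mathcal O(T^{-2})$ in every order (Section IV). In the larger class, the closely related method Katyusha X [7] attains $\mathcal O(n^{-1/2}T^{-2})$ by sampling with replacement. We show that VRSGM behaves differently.

An epoch of VRSGM resembles a gradient step with a relative error. The methods of [8], [9] have complexities that depend on the square of such an error, and our upper bounds use the same effect. The lower bound of [10] shows a loss of acceleration for errors above an inverse-logarithmic level. It does not detect the polynomially small errors that matter here. Like the lower bounds for gradient descent [11] and the heavy-ball method [12], ours fit an objective to a given parameter schedule. We must also realize the errors by fixed smooth components.

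The paper makes three contributions for smooth components with a convex average.

- We improve the guarantee of VRSGM to $\mathcal O(T^{-3/2})$ for arbitrary orders, and to $\mathcal O\big(T^{-2}/\ln(1+n^{1/2}T^{-1/4})\big)$ in expectation for random reshuffling. Only the step-size is changed.
- For $n\ge5$ and unrestricted dimension, we prove matching last-iterate lower bounds for all predetermined schedules with positive step-sizes and momentum in $[0,1]$. The first holds for every prescribed sequence of permutations. The second holds on one instance for all sequences at once, so random reshuffling is an optimal shuffling rule.
- We show that the same algorithm attains $\mathcal O\big((\ln n/n)^{1/3}T^{-2}\big)$ with replacement, and thus separates polynomially from every shuffling rule.

Section II states the problem and the algorithm. Section III proves the upper and lower bounds. Section IV compares them with convex components and independent sampling, and Section V concludes.

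*Mathematical notations:* We write $[n]=\{0,\dots,n-1\}$, and $\mathbf 1$ is the all-one vector. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm. The symbols $\lesssim$, $\gtrsim$, $\mathcal O$ and $\Theta$ hide absolute constants only.

## II. Problem Description and Algorithm

Consider

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{j\in[n]}f_j(x).\tag{1}$$

A *schedule* consists of numbers $\eta_k>0$ and $\beta_k\in[0,1]$, $1\le k\le T$, fixed before the run. It may depend on $n$, $T$ and the constants $L,D$ below. The algorithm of [1] is the case $\beta_k=\frac{k-1}{k+2}$ of Algorithm 1.

> **Algorithm 1** VRSGM with a general schedule
>
> Set $y_0=x_0$. For $k=1,\dots,T$:
> 1. Choose a permutation $\pi_k=(\pi_k^0,\dots,\pi_k^{n-1})$ of $[n]$. Set $y_k^0=y_{k-1}$ and $\gamma_k=\eta_k/n$.
> 2. For $t=0,\dots,n-1$, set $y_k^{t+1}=y_k^t-\gamma_k\big[\nabla f_{\pi_k^t}(y_k^t)-\nabla f_{\pi_k^t}(y_k^0)+\nabla f(y_k^0)\big]$.
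> 3. Set $x_k=y_k^n$ and $y_k=x_k+\beta_k(x_k-x_{k-1})$.

Under *random reshuffling*, the $\pi_k$ are independent and uniform. We call $x_k-x_{k-1}$ the *velocity* after epoch $k$. With $h_j=f_j-f$, and the epoch index omitted, an inner step reads

$$y^{t+1}=y^t-\gamma\big(\nabla f(y^t)+\xi^t\big),\qquad \xi^t=\nabla h_{\pi^t}(y^t)-\nabla h_{\pi^t}(y^0).\tag{2}$$

*Remark 2.1:* Our lower bounds concern the last iterate of Algorithm 1. They are not oracle bounds, since Nesterov's full-gradient method has the rate $\mathcal O(T^{-2})$ on the same class.

## III. Theoretical Analysis

*Assumption 3.1:* Every $f_j$ is $L$-smooth. The average $f$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.

Throughout, $f^*=f(x_*)$ and $\ell=\ln(1+n^{1/2}T^{-1/4})$.

### A. Upper bounds

We first estimate the progress of one epoch. The bias is controlled by a swap coupling, following the idea of [13].

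*Lemma 3.1:* There is an absolute constant $C_0$ with the following property. Let Assumption 3.1 hold and $n\ge2$. Consider an epoch from $y$ to $x$ with $s=\eta L\le n/2$, and put $\varrho=C_0se^{C_0s}$. For every fixed $u$, the inequality

$$2\eta\big(f(x)-f(u)\big)+\|x-u\|^2-\|y-u\|^2\le\kappa\|y-u\|^2\tag{3}$$

holds

(a) for every permutation, with $\kappa=\varrho^2$, if $\varrho\le1$;

(b) in expectation for a uniform permutation, with $\kappa=\varrho^4/n^2$, if $\varrho\le\sqrt n$.

*Proof:* Let $G=\|\nabla f(y)\|$ and $R=e^s\eta G$. From $\|y^{t+1}-y\|\le(1+\gamma L)\|y^t-y\|+\gamma G$ we get $\|y^t-y\|\le R$. The same bound holds for the gradient descent path $\bar y^{t+1}=\bar y^t-\gamma\nabla f(\bar y^t)$, $\bar y^0=y$.

By (2) and convexity at each $y^t$, the left side of (3) is at most

$$\Lambda-2\gamma\Big\langle\sum_{t\in[n]}\xi^t,\,y-u\Big\rangle,\tag{4}$$

where

$$\Lambda=\|x-y\|^2+2\gamma\sum_{t\in[n]}\big[f(x)-f(y^t)+\langle\nabla f(y^t),y^t-y\rangle\big].$$

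Let $\bar\Lambda$ be the same expression for the path $\bar y^t$. Each step of that path decreases $f$ by at least $\frac\gamma2\|\nabla f(\bar y^t)\|^2$, and multiplies the gradient norm by at least $1-\gamma L$. Expanding $\|\bar y^n-y\|^2$ step by step gives

$$\begin{aligned}\bar\Lambda&=\sum_t\big[2\gamma(f(\bar y^n)-f(\bar y^t))+\gamma^2\|\nabla f(\bar y^t)\|^2\big]\\&\le-\gamma^2\sum_tt\,\|\nabla f(\bar y^t)\|^2\le-\tfrac14e^{-4s}\eta^2G^2.\end{aligned}$$

Since $\|\nabla f\|\le G+LR\le e^{2s}G$ within distance $R$ of $y$,

$$|\Lambda-\bar\Lambda|\lesssim e^{2s}\eta G\Big(\|y^n-\bar y^n\|+\frac1n\sum_t\|y^t-\bar y^t\|\Big).$$

Put $\bar\xi^t=\nabla h_{\pi^t}(\bar y^t)-\nabla h_{\pi^t}(y)$. Then $\|\bar\xi^t\|\le2LR$ and

$$\|y^t-\bar y^t\|\le\gamma L\sum_{i<t}\|y^i-\bar y^i\|+\gamma\Big\|\sum_{i<t}\bar\xi^i\Big\|.$$

Gronwall's inequality yields $\|y^t-\bar y^t\|\le2se^sR$. For a uniform permutation, $\sum_jh_j=0$ implies $|\mathbb E\langle\bar\xi^i,\bar\xi^{i'}\rangle|\le(2LR)^2/(n-1)$ for $i\ne i'$. Hence $\mathbb E\|y^t-\bar y^t\|\le3se^sR/\sqrt n$. For large $C_0$, we obtain $\Lambda\le-\frac18e^{-4s}\eta^2G^2$ in case (a), and the same bound for $\mathbb E\Lambda$ in case (b).

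In case (a), $\gamma\|\sum_t\xi^t\|\le2sR$. In case (b), let $\pi'$ be $\pi$ with position $t$ exchanged with an independent uniform position $U\in[n]$. Given $\pi'$, the index $\pi^t=\pi'^U$ is uniform, so $\mathbb E\nabla h_{\pi^t}(y^t(\pi'))=0$. Also $\mathbb E\nabla h_{\pi^t}(y)=0$. Before step $t$, the two runs use different components at most once, so $\|y^t(\pi)-y^t(\pi')\|\le2\gamma LRe^s$. Therefore

$$\gamma\Big\|\mathbb E\sum_t\xi^t\Big\|\le4s^2e^sR/n.$$

Young's inequality in (4) now gives (3) with $\kappa=32s^2e^{6s}$ and $\kappa=128s^4e^{8s}/n^2$, respectively. ∎

*Theorem 3.1:* Let Assumption 3.1 hold, $n\ge2$ and $\beta_k=\frac{k-1}{k+2}$. For a sufficiently small absolute constant $c>0$:

(a) if $\eta_k=c/(L\sqrt T)$, then $f(x_T)-f^*\lesssim LD^2/T^{3/2}$ for all permutations;

(b) if $\eta_k=c\ell/L$, then $\mathbb Ef(x_T)-f^*\lesssim LD^2/(\ell T^2)$ under random reshuffling.

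*Proof:* In (a), $\varrho\le T^{-1/2}$. In (b), $\varrho\le\ell e^{\ell/2}\le e^\ell-1=n^{1/2}T^{-1/4}$. Thus Lemma 3.1 applies with $\kappa\le1/T$.

As in [1], [3], let $v_0=x_0$ and $v_k=\frac{k+1}2x_k-\frac{k-1}2x_{k-1}$. In epoch $k$, take $\theta=\frac2{k+1}$ and $u=(1-\theta)x_{k-1}+\theta x_*$. Then $y_{k-1}-u=\theta(v_{k-1}-x_*)$ and $x_k-u=\theta(v_k-x_*)$. By (3) and convexity,

$$\begin{aligned}&\tfrac\eta2(k+1)^2(f(x_k)-f^*)+\|v_k-x_*\|^2\\&\qquad\le\tfrac\eta2(k^2-1)(f(x_{k-1})-f^*)+(1+\kappa)\|v_{k-1}-x_*\|^2,\end{aligned}$$

in conditional expectation for (b). Iterating bounds the final error by $2eD^2/(\eta T^2)$. ∎

### B. Lower bounds

Let $n\ge5$. We treat two settings together.

- In setting (P), the permutations are prescribed, and the instance may depend on them.
- In setting (A), one instance must work for all sequences of permutations.

We construct instances with $x_0=0$, $D=1$ and $L_0$-smooth components, where $L_0$ is an absolute constant. For general $L,D$, build $f_j$ for the step-sizes $\eta_kL/L_0$ and use $(LD^2/L_0)f_j(\cdot/D)$. Put

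$$\eta_*=T^{-1/2}\ \text{in (P)},\qquad\eta_*=64\ell\ \text{in (A)},\qquad\rho=\frac1{\eta_*\sqrt T}\le1.$$

The goal is $f(x_T)-f^*\gtrsim1/(\eta_*T^2)$. Lemmas 3.2 and 3.3 show that the components can turn a gradient into a push in another direction. Lemma 3.4 turns a velocity into a long sequence of gradients. Alternating the two amplifies the velocity.

We use the interpolation theorem of [14]. Finitely many triples $(p,g_p,F_p)$ are the points, gradients and values of a convex $1$-smooth function if and only if

$$F_p-F_q-\langle g_q,p-q\rangle\ge\tfrac12\|g_p-g_q\|^2\quad\text{for all }p,q.\tag{5}$$

Consequently, triples satisfying

$$\|g_p-g_q\|\le C\|p-q\|,\qquad|F_p-F_q-\langle g_q,p-q\rangle|\le C\|p-q\|^2\tag{6}$$

have a $7C$-smooth interpolant. Indeed, they satisfy (5) after adding $\frac{7C}2\|\cdot\|^2$ and dividing by $14C$.

Fix an epoch and a number $G>0$. Let $m=\lfloor n/2\rfloor$. Put $\sigma=0$ in (P) and $\sigma=\gamma G\min\{1,\eta\}$ in (A). For $m\le t<n$, let $i(t)=\min\{t-m+1,n-t\}$ and define the *push*

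$$B^t=G\big((1+\gamma)^{i(t)}-1\big)\ \text{in (P)},\qquad B^t=\sigma(1+\gamma)^{i(t)-1}\ \text{in (A)}.$$

Let $B^t=0$ for other $t$, and let $z^t=\gamma\sum_{\tau<t}B^\tau$.

*Lemma 3.2:* We have $|B^{t+1}-B^t|\le\gamma G+z^{t+1}-z^t$. In (A), also $B^t\le\sigma+z^t$. If $\eta\ge\eta_*$, then

$$z^n\gtrsim\eta G\,(\rho\eta+\rho^2\eta^2).\tag{7}$$

*Proof:* The first two claims follow directly from the formulas. The exponent $i(t)$ takes every value from $1$ to $n'=\lceil(n-m)/2\rceil\ge\max\{2,n/4\}$. In (P), $\rho=1$ and

$$z^n\ge\gamma G\Big[\tbinom{n'+1}2\gamma+\tbinom{n'+1}3\gamma^2\Big]\gtrsim\eta G(\eta+\eta^2).$$

In (A), for every $1\le i\le n'$,

$$z^n\ge\sigma\big((1+\gamma)^{n'}-1\big)\ge\frac{\eta G}n\min\{1,\eta\}\Big(\frac\eta{4i}\Big)^i.$$

It suffices to show $z^n\gtrsim\eta G(\eta/\eta_*)^2/\sqrt T$. If $\ell\le2$, then $\eta_*^2\gtrsim n/\sqrt T$, and one of $i=1,2$ suffices. If $\ell>2$, take $i=\lceil\ell\rceil$, which is allowed because $\ell\le n/4$. Then $\eta\ge1$ and

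$$(\eta/4i)^i\ge8^\ell(\eta/\eta_*)^2\ge(n/\sqrt T)(\eta/\eta_*)^2.\qquad∎$$

Now let $f$ be convex and $2$-smooth on a Euclidean space $E$. Choose a set $\mathcal K$ of *active* epochs, with a number $G_k>0$ and a unit vector $\hat u_k\in E$ for each $k\in\mathcal K$. The *pushed run* has the momentum steps of Algorithm 1 and the inner steps

$$\bar y_k^{t+1}=\bar y_k^t-\gamma_k\nabla f(\bar y_k^t)+\gamma_kB_k^t\hat u_k,$$

with no push in inactive epochs. For an iterate $\bar y=\bar y_l^t$, its *phase* $t_k(\bar y)$ is $0$, $t$ or $n$ according as $l<k$, $l=k$ or $l>k$.

*Lemma 3.3:* Suppose that

$$|\langle\nabla f(\bar y_k^t),\hat u_k\rangle|\le\min\{G_k,z_k^t\}\qquad(k\in\mathcal K,\ t\in[n]),\tag{8}$$

and that any two iterates of the pushed run satisfy

$$\sum_{k\in\mathcal K}\gamma_k^2G_k^2\big(t_k(\bar y)-t_k(\bar y')\big)^2\le4\|\bar y-\bar y'\|^2.\tag{9}$$

Then there are $L_0$-smooth components on a space $E\oplus E'$, with average $(x,x')\mapsto f(x)$, for which the $E$-part of Algorithm 1 is the pushed run. This holds for the prescribed permutations in (P), and for all permutations in (A).

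*Proof:* Each active epoch receives its own coordinates $(Y,Z)\in\mathbb R^n\oplus(\mathbb R^2)^{\otimes n}$. They record which components have been visited. The unvisited components will push, and the visited ones will keep the sum equal to zero. Fix $k\in\mathcal K$ and omit this index.

*Step 1: the intended iterates.* Let $\alpha_t=\max\{0,\min\{1,4t/m,4(m-t)/m\}\}$ and $\tilde e_j=e_j-\mathbf 1/n$. Put

$$Y^t=\sigma\sum_{\tau<t}\alpha_\tau\tilde e_{\pi^\tau}.$$

Index the standard basis $e_S$ of $(\mathbb R^2)^{\otimes n}$ by the set $S\subseteq[n]$ of factors equal to $(0,1)$. In (P), let $\varphi=e_{\{\pi^0,\dots,\pi^{m-1}\}}$. In (A), let $\varphi$ be the tensor product whose factor number $\pi^t$ is the unit vector in the direction $(1-\alpha_t,\alpha_t)$.

Define diagonal operators by

$$A_je_S=\Big(1-\frac n{|S|}1_{j\in S}\Big)e_S\quad\text{if }|S|\ge n/7,$$

and $A_je_S=0$ otherwise. At least $\lfloor m/2\rfloor\ge n/7$ of the $\alpha_t$ equal $1$. Thus

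$$\sum_jA_j=0,\qquad\|A_j\|\le6,\qquad A_{\pi^t}\varphi=\varphi\ \ (t\ge m).\tag{10}$$

The intended value of $(Y,Z)$ is $0$ before epoch $k$, and $(Y^t,z^t\varphi)$ during it. In a later epoch it is $\lambda(Y^n,z^n\varphi)$, where the momentum steps determine $\lambda\ge1$, which is constant within that epoch. In all cases write $Z=z\varphi$. Together with the pushed run, this specifies finitely many intended iterates, over all permitted permutations.

*Step 2: the interpolation data.* Let $\iota^\tau=z^{\tau+1}-z^\tau+\langle\hat u,\bar y^{\tau+1}-\bar y^\tau\rangle$. For an intended iterate $p$ of phase $t$ and a component $j$, put $B=B^t$ and

$$P=\sum_{\tau<t}B^\tau\iota^\tau,\qquad\Pi=P/z,\qquad\mu=\langle\varphi,A_j\varphi\rangle,\qquad\chi=A_j\varphi-\mu\varphi.$$

When $z=0$, we have $P=0$ and set $\Pi=0$. Epoch $k$ contributes the following value and gradient to $-h_j$ at $p$, in the blocks $(E,Y,Z)$:

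$$\mathsf h=\frac\sigma\gamma\alpha_t\langle\tilde e_j,Y\rangle+\mu P,\qquad\zeta=\Big(\mu B\hat u,\ \frac\sigma\gamma\alpha_t\tilde e_j,\ \mu B\varphi+2\Pi\chi\Big).\tag{11}$$

By (10), these data sum to zero over $j$. The vector $\zeta$ is constant within each epoch other than $k$, and vanishes at the start of epoch $k$. At step $t$ of epoch $k$, for $j=\pi^t$, it equals $(B\hat u,\frac\sigma\gamma\alpha_t\tilde e_j,B\varphi)$. By (2) and induction, functions with these data produce the intended iterates.

*Step 3: reduction to one epoch.* Take another intended iterate $p'$ and mark its quantities by primes. Let

$$\Delta=\gamma G|t-t'|+\|Y-Y'\|+\|Z-Z'\|,$$

and add $\|\bar y-\bar y'\|$ to $\Delta$ if $p$ or $p'$ belongs to epoch $k$. We claim that

$$\|\zeta-\zeta'\|\lesssim\Delta,\qquad|\mathsf h-\mathsf h'-\langle\zeta',p-p'\rangle|\lesssim\Delta^2.\tag{12}$$

By (9), $\sum_k\Delta_k^2\lesssim\|p-p'\|^2$. Apart from at most two values of $k$, the vectors $\zeta_k-\zeta_k'$ are mutually orthogonal. Hence (12) implies (6), with an absolute constant, for the data summed over $k$. Interpolate for each $j$, and subtract the average of the interpolants. This preserves the data and gives $\sum_jh_j=0$. Then $f_j=f+h_j$ proves the lemma.

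*Step 4: proof of (12).* First consider the terms containing $\alpha$. We have $\frac\sigma\gamma|\alpha_t-\alpha_{t'}|\lesssim\gamma G|t-t'|$. Their contribution to the remainder is $\frac\sigma\gamma(\alpha_t-\alpha_{t'})\langle\tilde e_j,Y\rangle$. If this is nonzero, then $t\neq t'$ and one iterate belongs to epoch $k$. In that case $|\langle\tilde e_j,Y\rangle|\le\sigma+\|Y-Y'\|\le\Delta$, as required.

For the other terms, $|z^t-z^{t'}|\le|z-z'|\le\Delta$. Lemma 3.2 and (8) give $|B^\tau-B'|\lesssim\Delta$ and $\sum_\tau|\iota^\tau|\lesssim\Delta$ over the steps between $t$ and $t'$. It follows that

$$\mathcal R:=P-P'-B'\big(z-z'+\langle\hat u,\bar y-\bar y'\rangle\big)=\mathcal O(\Delta^2).\tag{13}$$

Indeed, if both iterates belong to epoch $k$, then $\mathcal R=\pm\sum_\tau(B^\tau-B')\iota^\tau$. Otherwise $B=0$ or $B'=0$, so all these $B^\tau$ are $\mathcal O(\Delta)$. Moreover, $B'\ne0$ implies $\|\bar y-\bar y'\|\le\Delta$. This proves (13). It also proves (12) in (P), where $\varphi$ is fixed and $\chi=0$.

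In (A), let $\nu=\|\varphi-\varphi'\|$ and $\bar z=\max\{z,z'\}$. If one phase is less than $m$, neither that iterate nor its data involve its $\varphi$, so we may take $\nu=0$. Otherwise, since $\|Y^n\|=\|Y'^n\|\ge\sigma/2$,

$$\|Y-Y'\|^2=(\lambda-\lambda')^2\|Y^n\|^2+\lambda\lambda'\|Y^n-Y'^n\|^2,\tag{14}$$

with $\lambda=1$ inside epoch $k$. The quantity $\nu^2$ is at most the sum of the squared distances between corresponding tensor factors. Each factor is $2$-Lipschitz in $\alpha$, so $\sigma\nu\le2\|Y^n-Y'^n\|\le2\Delta$. Also $\bar z\nu\le\|Z-Z'\|+|z-z'|$. Thus $(\sigma+\bar z)\nu\lesssim\Delta$.

Next,

$$B^\tau\iota^\tau=\big(2B^\tau-\langle\nabla f(\bar y^\tau),\hat u\rangle\big)(z^{\tau+1}-z^\tau).$$

By (8) and Lemma 3.2, $P=\int_0^zJ$ for a fixed step function with $|J(x)|\le3(\sigma+x)$, which is zero beyond $z^n$. Hence $B+|\Pi|\lesssim\sigma+z$ and, if $\bar z>0$,

$$|\Pi-\Pi'|\lesssim(\sigma+\bar z)|z-z'|/\bar z\lesssim\Delta.$$

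For the last inequality, use $\sigma\le\gamma G\le\Delta$ if $t\ne t'$. If $t=t'$ and $z\ne z'$, then $t=n$, and we use $|z-z'|/\bar z\le|\lambda-\lambda'|$ and (14).

The quantities $\mu,\chi$ are bounded and change by $\mathcal O(\nu)$. These estimates prove the first part of (12). For the second part, use

$$\langle\varphi,\varphi'\rangle=1-\nu^2/2,\qquad\chi'\perp\varphi',\qquad\mu=\mu'+2\langle\chi',\varphi\rangle+\mathcal O(\nu^2).$$

The remainder of the terms without $\alpha$ equals

$$\mu'\mathcal R+2z(\Pi-\Pi')\langle\chi',\varphi-\varphi'\rangle+\mathcal O\big(z(|\Pi|+B')\nu^2\big)=\mathcal O(\Delta^2).\qquad∎$$

The next lemma supplies the gradients. Its objective keeps turning the velocity into new directions while barely reducing the speed.

*Lemma 3.4:* Let $I\subseteq\{2,\dots,T\}$ be an interval with

$$\prod_{k\in I}\beta_{k-1}\ge\tfrac12,\qquad\rho|I|^{-1/2}\sum_{k\in I}\eta_k\ge\Gamma\ge6.$$

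There are a Euclidean space and a unit vector $u$ in it with the following property. For all $X\ge0$ and $V>0$, there is a convex $1$-smooth $F\ge0$ that vanishes on the segment $[0,Xu]$. If Algorithm 1 with all $f_j=F$ enters $I$ at position $Xu$ with velocity $Vu$, then $\nabla F(y_k^t)=g_k\ne0$ is independent of $t$ for each $k\in I$, and

$$\sum_{k\in I:\,\eta_k\ge\eta_*}\rho\eta_k^2\|g_k\|\gtrsim\Gamma V,\qquad\sum_{k\in I}\eta_k^2\|g_k\|^2\le\frac{V^2}{100},\qquad\langle u,y_k^t-x_{k-1}\rangle\ge\frac V5.\tag{15}$$

*Proof:* By scaling, assume $V=\sqrt2$. Renumber $I$ as $1,\dots,|I|$. Put $b_k=\beta_0\cdots\beta_{k-1}\in[\frac12,1]$ and

$$a_k=\frac{\eta_k}{b_k},\qquad H=\sum_ka_k,\qquad r_k=\frac1H\sum_{j\le k}a_j,\qquad Q^2=\sum_ka_k^2r_k^2.$$

Since $\sum_ka_kr_k\ge H/2$, the Cauchy–Schwarz inequality gives $\rho Q\ge\Gamma/2$. In particular, $H\ge Q\ge3$. For a small absolute constant $\epsilon\le1/512$, let

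$$c_k=\epsilon r_k^2/Q,\qquad\theta_k=a_kc_k,\qquad q_k=r_k/(32H),\qquad\Omega_k=c_kr_k,$$

all equal to zero at $k=0$. Then $\sum_{j\le k}\theta_j^2\le\epsilon^2r_k^2$.

*Step 1: the trajectory.* Let $w_0\in L^2(\mathbb R)$ be a positive Gaussian function with $\|w_0\|=\|w_0'\|=1$, so that $\|w_0''\|=\sqrt3$. Here primes denote derivatives. Let $w_k$ be the convolution of $w_{k-1}$ with the exponential density of mean $\theta_k$. Then $w_k=w_{k-1}-\theta_kw_k'$. In $\mathbb R\oplus L^2(\mathbb R)$, define

$$W_0=(1,w_0),\qquad g_k=(q_k,c_kw_k'),\qquad W_k=W_{k-1}-a_kg_k.$$

We work in the finite-dimensional span of these vectors. Let $u=W_0/\sqrt2$, $x_0=Xu$ and $x_k=x_{k-1}+b_kW_k$. The second block of $W_k$ is $w_k$, and its first coordinate $W_k^{(1)}$ lies in $[\frac{31}{32},1]$. The algorithm follows this trajectory provided that $\nabla F=g_k$ on the segment from $y_{k-1}=x_k+\eta_kg_k$ to $x_k$.

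For $l\le k$, let $\delta_{kl}=\delta_{lk}=\min\{1,\sum_{l<j\le k}\theta_j\}$. These convolutions do not increase the norms of derivatives, and $\|w_{k-1}'\|^2=\|w_k'\|^2+\theta_k^2\|w_k''\|^2$. Hence

$$1-3\epsilon^2\le\|w_k'\|^2\le1,\qquad\|w_k'-w_l'\|\le2\delta_{kl}.$$

For $l\le k$, put $\omega_{kl}=\langle w_k',w_l\rangle=-\langle w_l',w_k\rangle$. Convolution preserves log-concavity [15], so the autocorrelation of $w_l$ is even and log-concave. It is therefore nonincreasing on $[0,\infty)$. Since $w_k$ is an average of right translates of $w_l$, this gives $\omega_{kl}\ge0$. Moreover,

$$\omega_{kl}=\sum_{l<j\le k}\theta_j\langle w_l',w_j'\rangle\ge\delta_{kl}/4\qquad\text{if }\delta_{kl}\le1/4.$$

If $\delta_{kl}>1/4$, a partial sum of the $\theta_j$ from either end lies in $[\frac18,\frac14]$. In all cases,

$$\sum_{j=l}^k\omega_{jl}\ge\frac{\delta_{kl}}{32},\qquad\sum_{j=l}^k\omega_{kj}\ge\frac{\delta_{kl}}{32}.\tag{16}$$

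*Step 2: interpolation.* Define

$$F_k=\sum_{j\le k}\frac{q_{j-1}+q_j}2b_jW_j^{(1)}-8\epsilon\Big(\Omega_k+\sum_{j\le k}c_j\theta_j^2\Big).\tag{17}$$

Assign the gradient $g_k$ to $x_k$ and $x_k+\eta_kg_k$, with values $F_k$ and $F_k+\eta_k\|g_k\|^2$. Condition (5) becomes

$$F_k-F_l-\langle g_l,x_k-x_l\rangle\ge\tfrac12\|g_k-g_l\|^2+\eta_k\max\{0,\langle g_l-g_k,g_k\rangle\}\tag{18}$$

for $0\le k,l\le|I|$. We treat the two blocks separately, assigning the first sum in (17) to the first block.

Let $S_{kl}=H^{-1}\sum_j|r_j-r_l|$, where $j$ runs from $k$ to $l$ inclusive, in either direction. The first block contributes at least $\frac18\sum_j|q_j-q_l|$ to the left side of (18), and at most $\frac1{16}|q_k-q_l|$ to the right side. It leaves a surplus of at least $S_{kl}/512$.

The second block contributes to the right side at most

$$(c_k-c_l)^2+4\min\{c_k,c_l\}^2\delta_{kl}^2+\theta_k\max\{0,c_l\|w_l'\|-c_k\|w_k'\|\}.\tag{19}$$

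To bound it, use $c_j,\theta_j\le\epsilon r_j$ and $\max\{r_k,r_l\}|c_k-c_l|\le|\Omega_k-\Omega_l|$.

If $k<l$, then (19) is at most

$$2\epsilon(\Omega_l-\Omega_k)+8\epsilon c_{k+1}\theta_{k+1}^2+8\epsilon c_l\delta_{k+1,l}.$$

The last term of (17) covers the first two summands. By (16), the inner product on the left of (18) contributes at least $c_l\delta_{k+1,l}/64$, which covers the third.

If $k>l$, that inner product contributes at least $c_l\delta_{kl}/64$. We also have $\sum_{l<j\le k}c_j\theta_j^2\le c_l\delta_{kl}+\Omega_k-\Omega_l$. Thus (19) and the decrease caused by the last term of (17) total $\mathcal O(\epsilon)(c_l\delta_{kl}+\Omega_k-\Omega_l)$. Since $a_jr_j\le Q$,

$$\Omega_k-\Omega_l\le\frac{3\epsilon}{QH}\sum_{l<j\le k}a_jr_j^2\le3c_l(r_k-r_l)+6\epsilon S_{kl}.$$

If $c_lH\le1$, then $c_l(r_k-r_l)\le S_{kl}$. Otherwise $r_k-r_l\le\delta_{kl}$. The total is therefore $\mathcal O(\epsilon)(c_l\delta_{kl}+S_{kl})$, and (18) holds for small $\epsilon$.

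Finally, add the origin with value and gradient zero. Its inequalities follow from those of $x_0$, because $\langle g_l,W_0\rangle\ge0$. A smooth convex function with equal gradients at two points has that gradient on the segment between them. Hence the interpolant has the required gradients, is nonnegative, and vanishes on $[0,Xu]$.

*Step 3: proof of (15).* The epochs with $\eta_k<\eta_*$ contribute at most $4T\eta_*^2=4/\rho^2\le Q^2/2$ to $Q^2$. Since $\|g_k\|\ge c_k/2$, the first sum in (15) is $\gtrsim\rho Q\gtrsim\Gamma$. The second sum is at most $32^{-2}+\epsilon^2$. Finally, $y_k^t-x_{k-1}$ is $b_k$ times a convex combination of $W_{k-1}$ and $W_k$. Since $w_j\ge0$, we have $\langle u,W_j\rangle\ge\frac{31}{64}V$, which proves the last claim. ∎

We can now prove the main result.

*Theorem 3.2:* There is an absolute constant $c>0$ with the following property. Let $n\ge5$, $T\ge1$ and $L,D>0$, and fix any schedule with $\eta_k>0$ and $\beta_k\in[0,1]$.

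(a) For every prescribed sequence of permutations, there is a finite-dimensional instance satisfying Assumption 3.1 on which

$$f(x_T)-f^*\ge c\,\frac{LD^2}{T^{3/2}}.$$

(b) There is a finite-dimensional instance satisfying Assumption 3.1 on which, for every sequence of permutations,

$$f(x_T)-f^*\ge c\,\frac{LD^2}{T^2\ln(1+n^{1/2}T^{-1/4})}.$$

*Proof:* We use the normalization above. Let $M_0=0$, $M_k=\beta_{k-1}M_{k-1}+\eta_k$ and $M=\max_kM_k$. Put

$$K=\frac M{T\eta_*}=\frac{\rho M}{\sqrt T}.$$

In one coordinate, a constant gradient $-G$ produces the velocity $GM_k$. By linearity, gradients of size at most $G$ that act only after epoch $k$ displace the iterates of epoch $l>k$ by at most $GM(l-k)$.

Let $\psi_G(x)=\int_0^x\min\{G,\max\{v,0\}\}\,dv$. This function is convex, $1$-smooth, zero for $x\le0$, and at least $G(x-G/2)$. Fix a large absolute constant $K_0$.

*Case 0: $K\le K_0$.* We use the standard Huber example, as in [16]. Take all $f_j(x)=\psi_G(1-x)$ with $G=1/(2TM+2)$. Then $x_T\le GTM$, so $f(x_T)\ge G/2\gtrsim1/(\eta_*T^2)$.

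From now on $K>K_0$, so also $M>K_0$. Put $G=1/(2TM)$. It suffices to obtain an error $\gtrsim GK$.

Choose $k_1$ with $M_{k_1}=M$. Let $k_0\le k_1$ be the smallest index with $\sum_{k_0<k\le k_1}\eta_k\le M/2$. For $k_0\le k\le k_1$, we have $M\le M_k\beta_k\cdots\beta_{k_1-1}+M/2$, and hence

$$M_k\ge M/2,\qquad\beta_k\cdots\beta_{k_1-1}\ge1/2.\tag{20}$$

In particular, $k_0\ge1$ and $\sum_{k_0\le k\le k_1}\eta_k>M/2$. Let $c_1=1/200$.

*Case 1: some $k\in[k_0,k_1]$ has $\eta_k\ge c_1M(k_1-k+1)^{-1/3}$.* Then $\eta_k\ge\eta_*$. On $\mathbb R^2$, take

$$f(x)=\psi_G(1-x^{(1)})+\psi_G(x^{(2)}),\qquad\mathcal K=\{k\},\quad G_k=G,\quad\hat u_k=(0,1).$$

The first coordinate stays at most $1/2$, so its gradient is always $-G$. This gives (9). In epoch $k$, the second coordinate is at most $z_k^t$, which gives (8). By (7) and (20),

$$x_T^{(2)}+\tfrac12\ge\tfrac12(k_1-k+1)z_k^n\gtrsim G\rho^2M^3=K^2/2.$$

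Thus $f(x_T)\gtrsim GK^2$, while $f(1,0)=0$. Lemma 3.3 supplies the components.

*Case 2: there is no such $k$.* Then $\sum_{k_0+1<k<k_1}\eta_k\ge M/4$. Split this range into the blocks $\{k:N\le k_1-k<2N\}$, where $N\le T$ is a power of two. Some block has total step-size

$$H\ge c_1M\big(8N^{-1/3}+(N/T)^{1/4}\big),$$

because the right sides sum to less than $M/4$. Every step-size in this block is at most $H/8$. The block therefore contains four adjacent intervals $I_1,\dots,I_4$, each with total step-size at least $H/8$. By (20), Lemma 3.4 applies to each of them with

$$\Gamma=\tfrac{c_1}8K(T/N)^{1/4}.$$

Let $E_i,u_i$ be the resulting spaces and vectors. We define $f$ as a sum of functions on the blocks of $E=E_1\oplus\dots\oplus E_4\oplus\mathbb Ru_5$. Write $k_2=\min I_1-1>k_0$ and $k_3=\max I_4\le k_1-N$.

On $E_1$, start with the term $\psi_G(X-\langle u_1,\cdot\rangle)$, where $X=G+G\sum_{k<k_2}M_k$. Its gradient is $-Gu_1$ through epoch $k_2-1$. By (20), the next momentum step passes $Xu_1$. The run thus enters $I_1$ at a position $X_1u_1$ with $X\le X_1\le1/2$, and with speed $V_1\ge GM/4=1/(8T)$. Add the function of Lemma 3.4 for $(X_1,V_1)$. It does not affect earlier iterates. By (15), the $\psi_G$ term is inactive during $I_1$.

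For $i=1,\dots,4$, activate the epochs $k\in I_i$ with $\eta_k\ge\eta_*$, and take $G_k=\|g_k\|$ and $\hat u_k=u_{i+1}$. These pushes move the next block along $u_{i+1}$ to some position $X_{i+1}u_{i+1}$. By (7), (15) and (20), its speed at the end of $I_i$ satisfies

$$V_{i+1}\ge\frac12\sum_{k\in I_i\cap\mathcal K}z_k^n\gtrsim\Gamma V_i.\tag{21}$$

For large $K_0$, the speeds increase. For $i\le3$, use on $E_{i+1}$ the function of Lemma 3.4 for $(X_{i+1},V_{i+1})$. On the last coordinate, use $\psi_{G'}(\cdot-X_5)$ with $G'=NV_5/(8TM)$.

Each of these functions has zero gradient while its block is being pushed, so (8) holds. All terms are nonnegative and vanish at $X_1u_1$, which is therefore a minimizer within distance $1$. For $l>k_3$, (20) gives

$$\begin{aligned}\langle u_5,\bar y_l^t\rangle-X_5&\ge\tfrac12V_5\min\{l-k_3,N\}-G'M(l-k_3)\\&\ge\tfrac38V_5\min\{l-k_3,N\}.\end{aligned}\tag{22}$$

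We next check (9). For two iterates of one active epoch, it follows from the constant gradient $g_k$. For two iterates of one inactive epoch, the left side is zero. Now take epochs $l<l'$ for which the left side is nonzero.

- If $l'\in I_i$, then (15) bounds the left side by $4V_i^2/100$. It also shows that the $u_i$-coordinates differ by at least $V_i/5-V_i/10=V_i/10$.
- Otherwise $l\le k_3<l'$. The left side is at most $4V_5^2/100$, and (22) gives a distance of at least $3V_5/8$.

Hence Lemma 3.3 applies. By (21), $NV_5\gtrsim N\Gamma^4/T\gtrsim K^4$. Using (22) at $l=T$, we conclude that

$$f(x_T)-f^*\ge\frac{G'NV_5}4=\frac{(NV_5)^2}{32TM}\gtrsim GK^8\ge GK.\qquad∎$$

*Remark 3.1:* Theorems 3.1 and 3.2 match up to absolute constants for all $n\ge5$ and $T\ge1$. Part (b) of Theorem 3.2 holds for each realization of the permutations. It therefore covers randomized and adaptive rules, including rules that know the whole instance.

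*Remark 3.2:* The instances depend on the schedule. Their dimension is $\mathcal O(T2^n)$ in (b). In (a) it can be reduced to $\mathcal O(T)$, since only the line through $\varphi$ is used in each auxiliary block.

## IV. Comparison

This section shows that the loss of acceleration needs both nonconvex components and sampling without replacement. We use the notation of Lemma 3.1, with $n\ge2$ and $\beta_k=\frac{k-1}{k+2}$.

*Convex components.* The usual inexact-oracle argument [17] applies. The correction terms cancel over an epoch, so $x-y=-\gamma\sum_t\nabla f_{\pi^t}(y^t)$. Sum the inequalities

$$f_{\pi^t}(x)-f_{\pi^t}(u)\le\langle\nabla f_{\pi^t}(y^t),x-u\rangle+\tfrac L2\|x-y^t\|^2.$$

The left side of (3) is then at most $4sR^2-\|x-y\|^2$. Since $\|x-y\|\ge\eta G-sR$, this is nonpositive for $s=1/10$. The proof of Theorem 3.1 gives $\mathcal O(LD^2/T^2)$ in every order. For $\eta_k\le1/L$, the range considered in [1], the example in Case 0 shows that this rate is sharp.

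Any fixed amount of negative curvature changes the exponents. Indeed, applying Theorem 3.2 with $0<L'\le L$ gives $L$-smooth components for which $f_j+\frac{L'}2\|\cdot\|^2$ is convex.

*Independent sampling.* Under Assumption 3.1, let the indices in each epoch be independent and uniform. Then $\xi^t$ has conditional mean zero, and $\mathbb E\|\xi^t\|^2\le L^2\mathbb E\|y^t-y\|^2$. Put

$$\mathcal A=\sum_t(t+1)\,\mathbb E\|\nabla f(y^t)\|^2,\qquad\Sigma=\sum_t\mathbb E\|\xi^t\|^2.$$

For $s\le n/2$, smoothness gives

$$\mathbb E[f(y^{t+1})-f(y^t)]\le-\tfrac34\gamma\,\mathbb E\|\nabla f(y^t)\|^2+\tfrac12L\gamma^2\,\mathbb E\|\xi^t\|^2.$$

Expand $\Lambda$ as for $\bar\Lambda$, and apply the Cauchy–Schwarz inequality to $y^t-y$. This yields

$$\mathbb E\Lambda\le\gamma^2\big((1+s)\Sigma-\mathcal A/2\big),\qquad\Sigma\le\frac{2s^2}n\big((1+\ln n)\mathcal A+\Sigma\big).$$

For $s=c(n/\ln n)^{1/3}$ with small $c$, we get $\mathbb E\Lambda\le0$. By (4), inequality (3) holds in expectation with $\kappa=0$. The final expected error is thus $\mathcal O\big((\ln n/n)^{1/3}LD^2/T^2\big)$.

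The table collects the optimally tuned rates under Assumption 3.1 for $n\ge5$, in units of $LD^2$.

| Sampling in Algorithm 1 | Last-iterate error |
|---|---|
| Any prescribed permutations | $\Theta(T^{-3/2})$ |
| Random reshuffling, or the best shuffling rule | $\Theta\big(T^{-2}/\ln(1+n^{1/2}T^{-1/4})\big)$ |
| Independent sampling | $\mathcal O\big((\ln n/n)^{1/3}T^{-2}\big)$ |

## V. Conclusion

For smooth components with a convex average, the $\mathcal O(1/T)$ guarantee of VRSGM can be improved, and the attainable improvement depends on the order of the data. For fixed $n\ge5$ and unrestricted dimension, the best last-iterate exponent over the schedules considered is $3/2$ for prescribed orders and $7/4$ for random reshuffling. No shuffling rule reaches the exponent $2$ attained with replacement. The optimal rates in fixed dimension, and under adaptive step-sizes or adaptive restarts, are not settled here.
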